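# An Exact Channel Condition for Robust Recursive Estimation with Constant Parametric Errors and Random Measurement Droppings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear plant with unknown constant parameters can be estimated with uniformly bounded mean squared error over a two-state Markov packet dropping channel. The parameters range over an arbitrary compact set, the plant may be unstable, and the disturbances are only known to have bounded second moments. The necessary and sufficient condition is $\kappa<1$, where $\kappa$ weighs the growth of differences between two candidate plants against the probability that the channel hides them. This holds without further assumptions for estimating the output. For estimating the state, necessity requires that no such difference is both marginally stable and invisible. A recursive estimator with fixed storage attains the condition, whereas linear estimators fail when an observable unstable pole ranges over a continuum. An explicit formula is given for observable single output plants. Finally, as an unstructured uncertainty in the state transition matrix shrinks to zero, the threshold for output estimation tends to a value determined by the nominal poles and the channel alone, whatever the sensors are. This value can be far from the threshold of the nominal plant, even for Gaussian disturbances with known covariances.

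## I. Introduction

A basic question in networked estimation is how reliable the channel must be. For an accurately known plant the answer is well developed. It was shown in [2] that the Kalman filter with intermittent observations (KFIO) has a critical arrival probability, below which its mean squared error (MSE) diverges. For non-degenerate plants with spectral radius $\rho>1$, this value is $1-\rho^{-2}$ [3]. The general Bernoulli case was settled in [4] through eigenvalue cycles, that is, sets of poles whose ratios are roots of unity. Channels with memory are treated in [5].

Plant models are rarely accurate. Estimators that tolerate both parametric errors and droppings have been obtained by minimizing a covariance bound [6] and by penalizing parameter sensitivity [1]. In [1], Zhou gives conditions under which the pseudo-covariance matrix of his estimator converges in distribution. That matrix is not the covariance of the actual error. Both the behavior of the actual error and the required quality of the channel are left open there.

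Two other lines of work are relevant. Online learning can compete with the Kalman filter of an unknown plant, provided that the plant is non-explosive and all measurements arrive [7]. In nonlinear estimation, robust stability is characterized by incremental detectability, which compares pairs of trajectories [8], [9], and parametric uncertainty is included in [10]. We borrow this comparison of pairs. These theories do not give a critical arrival probability, and to our knowledge no exact channel condition has been published for a general set of uncertain unstable plants.

This paper gives such a condition for constant parameters in any compact set, two-state Markov droppings, and disturbances with bounded second moments (Theorem 4). Its necessity part covers all estimators, including the boundary case $\kappa=1$. It excludes one marginal situation, which cannot occur in output estimation. Its sufficiency part is realized by a recursion with fixed storage. For observable single output plants, the condition is the eigenvalue cycle condition of [4] applied to the *union* of the poles of two candidate plants (Theorem 5). With several outputs, the classical threshold can be destroyed by arbitrarily small modelling errors (Theorem 6). In one example with full state measurements, the required arrival probability jumps from $0.36$ to more than $0.83$.

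Section II formulates the problem and gives the estimator. Section III contains preliminary results, the exact condition and its explicit forms. Examples are given in Section IV and conclusions in Section V. The longer proofs are collected in an appendix.

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $\|x\|_W^2=x^TWx$, and $\|X\|_{L_2}=(\mathbf E\|X\|^2)^{1/2}$. Stacking is denoted by $\mathbf{col}$ and the set of eigenvalues by $\mathrm{sp}$. The shift of a sequence is $(\sigma d)_t=d_{t+1}$. Unless fixed explicitly, $K$ and $c$ are positive constants that may change from line to line.

## II. The Robust Estimation Procedure

Consider the plant

$$
x_{t+1}=A(\varepsilon_t)x_t+B(\varepsilon_t)w_t,\qquad z_t=L(\varepsilon_t)x_t,\qquad y_t=Hz_t+v_t ,\tag{1}
$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The parametric error $\varepsilon_t$ belongs to a compact subset $\mathcal E$ of a Euclidean space. The continuous functions $A,B,L$ and the matrix $H$ are known. The signal $z_t$ is to be estimated. Three choices are of main interest:

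- output estimation: $L=C(\varepsilon)$ and $H=I$;
- state estimation with a known output matrix: $L=I$ and $H=C$;
- joint state and output estimation: $L=\mathbf{col}\{I,C(\varepsilon)\}$ and $H=[0\;\;I]$.

The estimator receives $y_t$ if $\gamma_t=1$ and nothing if $\gamma_t=0$. Here $\gamma_t$ is a stationary Markov chain with

$$
\mathbf P_r(\gamma_{t+1}=1\mid\gamma_t=1)=\alpha,\qquad \mathbf P_r(\gamma_{t+1}=0\mid\gamma_t=0)=\beta,\qquad 0<\alpha,\beta<1 .
$$

The dropping probability is $p=(1-\alpha)/(2-\alpha-\beta)$. The Bernoulli channel is the case $\alpha+\beta=1$.

An *estimator* is any sequence of measurable functions $\hat z_t$ of $\gamma_0,\dots,\gamma_t$ and the measurements received up to time $t$. Disturbances $(x_0,w,v)$ are *admissible* if they are independent of the channel and

$$
\mathbf E\|x_0\|^2\le1,\qquad \mathbf E\|w_t\|^2\le1,\qquad \mathbf E\|v_t\|^2\le 1\quad\text{for all }t .
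$$

The bound $1$ is only a normalization. The *Gaussian model* is the special case, up to scaling, in which $x_0$ and all $w_t,v_t$ are independent and centered normal, with known covariances $P_0,Q,R>0$.

**Definition.** The plant is *robustly estimable* if some estimator keeps $\mathbf E\|z_t-\hat z_t\|^2$ bounded, uniformly over $t$, all constant errors $\varepsilon_t\equiv\varepsilon\in\mathcal E$, and all admissible disturbances.

Some restriction on time variation is unavoidable. Suppose that $x_{t+1}=(a+\varepsilon_t)x_t$ with $a>1$ and arbitrary $|\varepsilon_t|\le\delta$. A single dropping at time $t$ then leaves an ambiguity $\delta|x_{t-1}|$, which is unbounded. Theorem 2 below nevertheless bounds the effect of time variation.

The KFIO and the estimator of [1] are affine in the measurements. Our first result, proved in the appendix, shows that this class is too small.

**Theorem 1.** Consider output estimation with constant errors in the Gaussian model. Suppose that the observable eigenvalues of the pairs $(A(\varepsilon),C(\varepsilon))$, $\varepsilon\in\mathcal E$, have an accumulation point of modulus greater than one. Let an estimator be affine in the received measurements, with coefficients depending arbitrarily on $t$ and $\gamma_0,\dots,\gamma_t$. Then its MSE is unbounded for some $\varepsilon\in\mathcal E$.

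We therefore use a nonlinear recursion. As $\varepsilon$ and $x_t$ need not be identifiable, it propagates an estimate of

$$
\zeta_t=O(\varepsilon_t)x_t,\qquad O(\varepsilon)=\mathbf{col}\{L(\varepsilon)A^j(\varepsilon)|_{j=0}^{2n-1}\} .
$$

The first block of $\zeta_t$ is $z_t$.

**Estimation procedure.** Select a horizon $N$ and a weight $M$. Put $\hat\zeta_t=0$ for $t<N$. For $t\ge N$, put $s=t-N$ and

$$
J_t(\varepsilon,x)=\|O(\varepsilon)x-\hat\zeta_s\|^2+M^2\sum_{j=0}^{N}\gamma_{s+j}\|y_{s+j}-HL(\varepsilon)A^j(\varepsilon)x\|^2 .\tag{2}
$$

Take $(\hat\varepsilon,\hat x)\in\mathcal E\times\mathbb R^n$ with $J_t(\hat\varepsilon,\hat x)\le\inf J_t+4^{-t}$, and set

$$
\hat\zeta_t=O(\hat\varepsilon)A^N(\hat\varepsilon)\hat x,\qquad \hat z_t=L(\hat\varepsilon)A^N(\hat\varepsilon)\hat x .\tag{3}
$$

Taking the first such point of a fixed dense sequence makes the procedure measurable. It has the receding horizon form of [11], but its prior term compares free responses rather than states. Neither its storage nor the size of its minimization grows with $t$.

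## III. Boundedness Analysis of the Estimation Errors

### A. Preliminary Results

Let $\mathcal D$ be the closure, under pointwise convergence, of the set of sequences

$$
d_t=L(\varepsilon)A^t(\varepsilon)x-L(\varepsilon')A^t(\varepsilon')x',\qquad t\ge0,\tag{4}
$$

where $\varepsilon,\varepsilon'\in\mathcal E$ and $x,x'\in\mathbb R^n$. Since $x$ and $x'$ are unrestricted, the closure also contains limits of difference quotients, such as the parameter sensitivities on which [1] is built.

The set $\mathcal D$ is a closed cone with $\sigma\mathcal D\subset\mathcal D$. By compactness of $\mathcal E$, each $d\in\mathcal D$ satisfies $\chi(\sigma)d=0$, where $\chi$ is the product of the characteristic polynomials of some $A(\varepsilon)$ and $A(\varepsilon')$. Define

$$
|d|_t=\|\mathbf{col}\{d_t,\dots,d_{t+2n-1}\}\| .
$$

Then $|d|_{t+1}\le K|d|_t$ on $\mathcal D$, and $\mathcal S=\{d\in\mathcal D:|d|_0=1\}$ is compact.

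For $t\ge2n$ we can write $d_t=\sum_{\lambda\ne0}f_\lambda(t)\lambda^t$ with vector polynomials $f_\lambda$. The *growth rate* $\rho(d)$ is the largest $|\lambda|$ with $f_\lambda\neq0$, and is $0$ if there is none. It is elementary that $|d|_t^{1/t}\to\rho(d)$, and that $|d|_t\ge c\rho(d)^t$ when $\rho(d)>0$.

**Lemma 1.** For every linear recurrence sequence $d$ there is a periodic set $U(d)\subset\mathbb Z$ such that, for all large $t$, $Hd_t\ne0$ if and only if $t\in U(d)$. If $q$ is a period of $U(d)$, $i\notin U(d)$ and $\mu\ne0$, then $\sum_{\lambda^q=\mu}\lambda^iHf_\lambda$ is the zero polynomial.

*Proof.* The Skolem–Mahler–Lech theorem [12] states that the zero set of a complex linear recurrence sequence is eventually periodic. Applying it to each coordinate gives the first claim. For the second, expand $Hd_{i+qk}=0$ for large $k$ and use the linear independence of the sequences $k\mapsto k^j\mu^k$. ◇

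Let $U$ be a nonempty $q$-periodic set whose successive gaps in one period are $\tau_1,\dots,\tau_l$. Its *hiding rate* is

$$
h(U)=\prod_{i=1}^{l}\left[p+(1-p)(\alpha+\beta-1)^{\tau_i}\right]^{1/q}\in(0,1),
$$

and we put $h(\emptyset)=1$. The bracket equals $\mathbf P_r(\gamma_{\tau_i}=0\mid\gamma_0=0)$. Hence the probability that all packets in $U\cap[0,N)$ are dropped lies between two constant multiples of $h(U)^N$. In particular, $h$ does not increase when $U$ is enlarged. For a Bernoulli channel, $h(U)=p^{l/q}$.

The central quantity of this paper is

$$
\boxed{\ \kappa=\sup_{d\in\mathcal D}\ \rho(d)^2\,h(U(d))\ }\tag{5}
$$

Formula (5) concerns one difference at a time. An estimator must cope with a continuum of differences, of which the worst depends on the channel realization. Two lemmas close this gap.

**Lemma 2** [13]. Let $F_1,\dots,F_N$ be real polynomials of degree at most $D$ in $k$ variables. As $\xi$ ranges over $\mathbb R^k$, the set $\{j:F_j(\xi)\ne0\}$ takes at most $\binom{ND+k}{k}$ values.

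Let $\pi_N(d)$ be the probability that $\gamma_j=0$ for every $j\in[0,N)$ with $Hd_j\neq0$. Define the random variable

$$
\Gamma_N(\gamma_0,\dots,\gamma_{N-1})=\max\{|d|_N:\ d\in\mathcal S,\ \gamma_jHd_j=0\text{ for }0\le j<N\},
$$

with $\max\emptyset=0$. It is the largest amplification of a difference that the received packets miss.

**Lemma 3.**

(a) The supremum in (5) is attained.

(b) If $\kappa<1$, then $\mathbf E\,\Gamma_N^2\to0$.

(c) Let $\mathcal D_\delta$ be the cones belonging to compact parameter sets that decrease as $\delta\downarrow0$. Then their indices $\kappa_\delta$ decrease to the supremum of $\rho(d)^2h(U(d))$ over $\bigcap_\delta\mathcal D_\delta$.

The proof, given in the appendix, combines Lemma 2 with a covering argument familiar from semi-uniform ergodic theorems [14].

### B. The Necessary and Sufficient Condition

Sufficiency is stated for time varying errors. Put $u_0=\|x_0\|+\|v_0\|$ and, for $j\geq1$,

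$$
u_j=\|w_{j-1}\|+\|v_j\|+\big(\|A(\varepsilon_j)-A(\varepsilon_{j-1})\|+\|L(\varepsilon_j)-L(\varepsilon_{j-1})\|\big)\|x_j\| .
$$

**Theorem 2.** Suppose that $\kappa<1$. For every sufficiently large $N$, and then every sufficiently large $M$, there are $K$ and $\mu\in(0,1)$ with the following property. Whenever $(x_0,w,v)$ and the sequence $\varepsilon_t\in\mathcal E$ are jointly independent of the channel, the procedure (2)–(3) satisfies

$$
\|z_t-\hat z_t\|_{L_2}\le K\Big(\mu^t+\sum_{j=0}^t\mu^{t-j}\|u_j\|_{L_2}\Big).\tag{6}
$$

Only *changes* of the parameters multiply the state in (6). For constant errors the bound is therefore independent of the exponentially growing state.

**Theorem 3.** Suppose that some $d\in\mathcal D$ has $\rho(d)>1$ and $\rho(d)^2h(U(d))\ge1$. Then the plant is not robustly estimable. If the last inequality is strict, this remains true when the disturbances are restricted to deterministic $\|x_0\|\le1$, $w=0$, and white Gaussian $v$ with any given covariance $R>0$.

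Both proofs are in the appendix. Call $d\in\mathcal D$ a *hidden marginal mode* if $\rho(d)=1$ and $U(d)=\emptyset$. There is no such mode if $H$ has full column rank, which includes output estimation. There is also none if no $A(\varepsilon)$ has an eigenvalue on the unit circle.

**Theorem 4.** Suppose that there is no hidden marginal mode. Then the following statements are equivalent.

1. The plant is robustly estimable.
2. It is robustly estimable by the recursion (2)–(3), for some $N$ and $M$.
3. $\kappa<1$.

For a Bernoulli channel, they hold if and only if $p<p_c$, where

$$
p_c=\inf\{\rho(d)^{-2/\mathrm{dens}\,U(d)}:\ d\in\mathcal D,\ \rho(d)>1\}.\tag{7}
$$

Here $\mathrm{dens}$ is the density of a periodic set, a term with density zero is $0$, and $\inf\emptyset=1$.

*Proof.* Theorem 2 gives 3⇒2, and 2⇒1 is trivial. If $\kappa\ge1$, Lemma 3(a) supplies $d$ with $\rho(d)^2h(U(d))\ge1$. Then $\rho(d)\geq1$, and $\rho(d)=1$ would force $U(d)=\emptyset$. Hence $\rho(d)>1$ and Theorem 3 applies.

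In the Bernoulli case, the same argument shows that $\kappa(p)<1$ for $p<p_c$. Clearly $\kappa(p)>1$ for $p>p_c$. Finally, $\kappa(p)\le\kappa(p')\le(p'/p)\kappa(p)$ for $p<p'$. Thus $\kappa$ is continuous, and $\kappa(p_c)=1$ if $0<p_c<1$. ◇

The assumption cannot simply be deleted. The plant $A=L=1$, $B=H=0$ has $\kappa=1$ and is estimated with bounded error by $\hat z_t=0$.

### C. Explicit Forms of the Condition

In this subsection $L=C$ and $H=I$. For a finite set $\Lambda\subset\mathbb C$, define

$$
\kappa_0(\Lambda)=\sup\ |\lambda|^2\,h(\{t:\psi_t\ne0\}).\tag{8}
$$

The supremum is over $\lambda\in\Lambda$, $q\ge1$, and nonzero sequences $\psi_t=\sum_\omega c_\omega\omega^t$, where $\omega$ runs over the $q$-th roots of unity with $\lambda\omega\in\Lambda$. For Bernoulli droppings, this expresses the eigenvalue cycle criterion of [4] for a known single output plant with pole set $\Lambda$.

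**Lemma 4.**

(a) If a vector sequence $d$ satisfies a recurrence with all characteristic roots in $\Lambda$, of any multiplicities, then $\rho(d)^2h(U(d))\le\kappa_0(\Lambda)$.

(b) Let $\Lambda$ be closed under conjugation. For each $(\lambda,\psi)$ in (8) with $\lambda\ne0$, there is a nonzero real sequence $d_t=\sum_{\mu\in\Lambda,\,|\mu|=|\lambda|}c_\mu\mu^t$ that vanishes wherever $\psi$ does.

*Proof.* For (a), assume $\rho(d)>0$ and let $q$ be a period of $U(d)$. Choose $\lambda$ with $|\lambda|=\rho(d)$ and a nonzero scalar coefficient of $f_\lambda$. For $\omega^q=1$, let $c_\omega$ be the corresponding coefficient of $f_{\lambda\omega}$. The resulting $\psi$ is nonzero, and it vanishes outside $U(d)$ by Lemma 1. Monotonicity of $h$ gives the claim. For (b), take the real or the imaginary part of $\lambda^t\psi_t$. ◇

**Theorem 5.** If $m=1$ and every pair $(A(\varepsilon),C(\varepsilon))$ is observable, then

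$$
\kappa=\sup_{\varepsilon,\varepsilon'\in\mathcal E}\kappa_0\big(\mathrm{sp}\,A(\varepsilon)\cup\mathrm{sp}\,A(\varepsilon')\big).
$$

*Proof.* Lemma 4(a) gives "$\le$". Conversely, split a sequence of Lemma 4(b) into its terms with $\mu\in\mathrm{sp}\,A(\varepsilon)$ and the remaining terms. Both parts are real. By observability they are free responses of the two plants, so their sum has the form (4). ◇

The formula also holds for state estimation when $A(\varepsilon)$ is a companion matrix that shifts the state entries upward and $H=[1\;0\,\cdots\,0]$. Indeed, a state difference is then a stack of shifts of the output difference.

For a known plant, additional sensors can remove the effect of eigenvalue cycles. The next theorem shows that this benefit disappears under arbitrarily small unstructured errors. Its proof is in the appendix.

**Theorem 6.** Let $B=I$, let $C\neq0$ be known, and let $A$ range over the ball $\|A-A_0\|\le\delta$. Write $\kappa_\delta$ for the index (5) and $\kappa_*=\kappa_0(\mathrm{sp}\,A_0)$.

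(a) $\kappa_\delta$ decreases to $\kappa_*$ as $\delta\downarrow0$. In particular, the limit does not depend on $C$.

(b) Consider the Gaussian model with constant $A$. If $\kappa_*<1$, then for small $\delta$ and suitable $N,M$, the MSE of (2)–(3) is bounded uniformly in $t$ and $A$. If $\kappa_*>1$, then no estimator has this property, for any $\delta>0$.

## IV. Examples

In these examples the channel is Bernoulli, $B=L=H=I$, and $a>1$. Each individual plant has an invertible $A$, so its nonzero free responses never vanish. If it were known, its critical dropping probability would be the inverse square of its spectral radius.

**Example 1 (a jump at zero uncertainty).** Let $A_0$ be $a$ times the $n\times n$ cyclic permutation matrix. Its poles are $a\omega$ with $\omega^n=1$. The indicator of $n\mathbb Z$ is allowed in (8), and no allowed $\psi$ vanishes at $n$ consecutive instants. Hence $\kappa_*=a^2p^{1/n}$. By Theorem 6, the critical dropping probability falls from $a^{-2}$ at $\delta=0$ to at most $a^{-2n}$ for every $\delta>0$.

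For $a=1.25$ and $n=4$, the required arrival probability rises from $0.36$ to at least $0.832$. With the arrival probability $0.8$ used in the simulations of [1], no estimator has uniformly bounded MSE for this family, even in the Gaussian model.

**Example 2 (an uncertain frequency).** Let $A(\varepsilon)$ be $a$ times the plane rotation through $\vartheta_0+\varepsilon$, where $|\varepsilon|\le\delta$ and $0<\delta<\pi$. In complex notation, each $d\in\mathcal D$ has one of the forms

$$
a^t(\xi e^{i\vartheta t}-\xi'e^{i\vartheta't})\quad\text{with }|\vartheta-\vartheta'|\le2\delta,\qquad\text{or}\qquad a^t(\xi+\xi't)e^{i\vartheta t}.
$$

A nonzero $d$ has infinitely many zeros only if $e^{i(\vartheta-\vartheta')}$ is a root of unity of some order $q\geq2$. The zeros then form one residue class modulo $q$. The smallest available order is $q=\lceil\pi/\delta\rceil$, and it is realized with $\xi=\xi'$. Thus (7) gives the staircase $p_c=a^{-2q/(q-1)}$. For $a=1.25$:

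| $\delta$ | $\pi/2$ | $\pi/3$ | $\pi/4$ | $\pi/6$ | $\to0$ |
|---|---|---|---|---|---|
| $1-p_c$ | 0.590 | 0.488 | 0.448 | 0.415 | 0.360 |

**Example 3 (the closure is essential).** Let

$$
A(\varepsilon)=(a+\varepsilon^2)\begin{bmatrix}\cos\varepsilon&\sin\varepsilon\\ \sin\varepsilon&-\cos\varepsilon\end{bmatrix},\qquad 0\le\varepsilon\le\delta .
$$

Since $A^2(\varepsilon)=(a+\varepsilon^2)^2I$, every nonzero sequence (4) has finitely many zeros. For a finite subfamily the set (4) is already closed, so $p_c\ge(a+\delta^2)^{-2}$. However, for $x\ne0$ the limit of $(A^t(\varepsilon)-A^t(0))x/\varepsilon$ as $\varepsilon\to0$ has growth rate $a$ and vanishes at all even $t$. The whole family therefore has $p_c\le a^{-4}$. For small $\delta$, no gridding of the parameter set, however fine, approximates the true threshold.

## V. Concluding Remarks

For constant parametric errors and disturbances with bounded second moments, robust estimability over a two-state Markov channel has been shown to be equivalent to $\kappa<1$, in the absence of hidden marginal modes. A recursion with fixed storage then succeeds whenever any estimator does.

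Two issues remain. First, the minimization in (2) is generally nonconvex in $\varepsilon$, and the required $N$ and $M$ come from a compactness argument. An efficient implementation with explicit tuning would be valuable. Second, exactly known noise statistics can help to distinguish candidate plants. In the Gaussian model, $\kappa<1$ is always sufficient, and Theorem 6 identifies the threshold for vanishing unstructured uncertainty. The exact Gaussian threshold for a general structured set has not been determined here.

## Appendix: Proofs of the Technical Results

Put $K_0=1/\min\{p,1-p\}$. Given $\gamma_0,\dots,\gamma_{s-1}$, the conditional law of $(\gamma_s,\gamma_{s+1},\dots)$ is at most $K_0$ times its stationary law. Therefore

$$
\mathbf E(XY)\le K_0\,\mathbf EX\,\mathbf EY\tag{a.1}
$$

whenever $X\ge0$ depends on the channel before time $s$ and $Y\ge0$ depends on it from time $s$ on.

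**Proof of Theorem 1.** Suppose that the MSE is bounded for each $\varepsilon$. Let $K_{t,j}$ be the coefficient of $y_{t-j}$ in $\hat z_t$, taken as zero if that packet is dropped. Put $\bar K_{t,j}=\mathbf E(K_{t,j}\mid\gamma_t=0)$, so that $\bar K_{t,0}=0$.

Given the channel, the contributions of $x_0$, $w$ and $v$ to the error are centered and independent. Since $P_0,R>0$ and $p>0$, Jensen's inequality gives, uniformly in $t$,

$$
\sum_{j=1}^t\|\bar K_{t,j}\|^2\le K,\qquad
\Big\|C(\varepsilon)A^t(\varepsilon)-\sum_{j=1}^t\bar K_{t,j}C(\varepsilon)A^{t-j}(\varepsilon)\Big\|\le K(\varepsilon).
$$

By the first bound, the functions $F_t(s)=I-\sum_{j=1}^t\bar K_{t,j}s^j$ are locally uniformly bounded in the open unit disc. A subsequence converges to an analytic $F$ with $F(0)=I$.

Let $A(\varepsilon)\xi=\lambda\xi$ with $|\lambda|>1$ and $C(\varepsilon)\xi\ne0$. The second bound gives $F_t(1/\lambda)C(\varepsilon)\xi=O(|\lambda|^{-t})$, so $\det F(1/\lambda)=0$. These zeros accumulate inside the disc, which contradicts $\det F(0)=1$. ◇

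**Proof of Lemma 3.** We may assume $\mathcal D\neq\{0\}$. Define

$$
\varphi_N(d)=K_0\,\pi_N(d)\,|d|_N^2/|d|_0^2,\qquad \varphi_N(0)=0 .
$$

These functions have three properties.

- By (a.1), $\varphi_{N+N'}(d)\le\varphi_N(d)\varphi_{N'}(\sigma^Nd)$.
- By Lemma 1, $\varphi_N(d)^{1/N}\to\rho(d)^2h(U(d))$.
- Each $\varphi_N$ is bounded and upper semicontinuous on $\mathcal S$. Indeed, a small perturbation of $d$ can only enlarge the set $\{j<N:Hd_j\ne0\}$.

Fix $b>0$ and suppose that

$$
\text{every }d\in\mathcal S\text{ has an }N\ge1\text{ with }\varphi_N(d)<b^N.\tag{a.2}
$$

The open sets $\{\varphi_N<b_1^N\}$, with $N\geq1$ and $0<b_1<b$, then cover $\mathcal S$. A finite subcover gives $N_1$ and $b_1<b$ such that each $d\in\mathcal D$ satisfies $\varphi_N(d)\le b_1^N$ for some $1\le N\le N_1$. Apply this successively to the shifts of $d$. Any time interval is split into such pieces and a remainder shorter than $N_1$. Hence

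$$
\varphi_N(d)\le Kb_1^N\quad\text{for all }d\in\mathcal D\text{ and all }N,\qquad\text{and so }\kappa\le b_1<b.\tag{a.3}
$$

(a) If the supremum were not attained, then $\kappa>0$ and (a.2) would hold with $b=\kappa$. This contradicts (a.3).

(b) Here (a.2) holds with $b=1$. For $j<N$, the number $\|Hd_j\|^2$ is a polynomial of degree at most $2N$ in the $2n$ recurrence coefficients of $d$ and the entries of $Hd_0,\dots,Hd_{2n-1}$. By Lemma 2, the set $V(d)=\{j<N:Hd_j\ne0\}$ takes at most $\binom{2N^2+k}{k}$ values, with $k=2n(m+1)$. Summing over these values,

$$
\mathbf E\,\Gamma_N^2\le\sum_V\mathbf P_r(\gamma_j=0\text{ for all }j\in V)\sup_{d\in\mathcal S,\,V(d)=V}|d|_N^2\le\binom{2N^2+k}{k}Kb_1^N\to0 .
$$

(c) The indices are monotone and are not smaller than the stated supremum. Let $b$ exceed that supremum. The open set $\bigcup_N\{\varphi_N<b^N\}$ contains the intersection of the nested compact sets $\mathcal S_\delta$. It therefore contains $\mathcal S_\delta$ for small $\delta$. For such $\delta$, (a.3) gives $\kappa_\delta<b$. ◇

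**Proof of Theorem 2.**

*Step 1: choice of the design parameters.* By Lemma 3(b), for every large $N$ there is $\eta>0$ such that

$$
\theta^2:=4K_0\,\mathbf E(\Gamma_N+2\eta)^2<1 .
$$

We claim that there is $K_1$ such that, for all $d\in\mathcal D$ and all values of $\gamma_0,\dots,\gamma_{N-1}$,

$$
|d|_N\le(\Gamma_N+\eta)|d|_0+K_1\Big(\sum_{j<N}\gamma_j\|Hd_j\|^2\Big)^{1/2}.\tag{a.4}
$$

Fix one of the $2^N$ patterns. On the compact set $\{d\in\mathcal S:|d|_N\ge\Gamma_N+\eta\}$ the sum is continuous, and it is positive by the definition of $\Gamma_N$. It is therefore bounded away from zero there, while $|d|_N$ is bounded. This proves (a.4) on $\mathcal S$, and homogeneity extends it to $\mathcal D$. Take any $M\ge K_1/\eta$.

*Step 2: mismatch over one window.* Let $t\ge N$ and $s=t-N$. Put $e_t=\|\zeta_t-\hat\zeta_t\|$ and

$$
\nu_t=\|\zeta_t-O(\varepsilon_s)A^N(\varepsilon_s)x_s\|+\Big(\sum_{j=0}^N\|y_{s+j}-HL(\varepsilon_s)A^j(\varepsilon_s)x_s\|^2\Big)^{1/2}.
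$$

The sum includes dropped measurements, so $\nu_t$ is independent of the channel. Abbreviate $A(\varepsilon_j)$ by $A_j$, and similarly for $B$ and $L$. Then

$$
L_jA_j^{i}x_j-L_{j-1}A_{j-1}^{i+1}x_{j-1}=(L_jA_j^i-L_{j-1}A_{j-1}^i)x_j+L_{j-1}A_{j-1}^iB_{j-1}w_{j-1}.
$$

For $i\le N+2n$, the right side has norm at most $Ku_j$. Telescoping gives $\nu_t\le K\sum_{j=s}^tu_j$. For $t<N$, the quantity $e_t=\|\zeta_t\|$ is also independent of the channel and is at most $K\sum_{j\le t}u_j$.

*Step 3: contraction.* Put $\bar J=e_s+M\nu_t+2^{-t}$. Since $J_t(\varepsilon_s,x_s)\le e_s^2+M^2\nu_t^2$, the selected point satisfies $J_t(\hat\varepsilon,\hat x)\le\bar J^2$. The sequence

$$
d_j=L(\varepsilon_s)A^j(\varepsilon_s)x_s-L(\hat\varepsilon)A^j(\hat\varepsilon)\hat x
$$

belongs to $\mathcal D$. By the triangle inequality,

$$
|d|_0\le e_s+\bar J\le2\bar J,\qquad \Big(\sum_{j<N}\gamma_{s+j}\|Hd_j\|^2\Big)^{1/2}\le\nu_t+\frac{\bar J}{M}\le\frac{2\bar J}{M}.
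$$

Let $G_t=2\Gamma_N(\gamma_s,\dots,\gamma_{t-1})+4\eta$, which is bounded. Then (a.4) yields

$$
e_t\le\nu_t+|d|_N\le\nu_t+G_t\bar J\le G_te_{t-N}+K(\nu_t+2^{-t}).
$$

The factors $G_t,G_{t-N},\dots$ depend on disjoint blocks of the channel. By (a.1), a product of $k$ of them has $L_2$ norm at most $\theta^k$. Iterate the last inequality $l=\lfloor t/N\rfloor$ times and use the independence noted in Step 2:

$$
\|e_t\|_{L_2}\le\theta^l\|e_{t-lN}\|_{L_2}+K\sum_{k<l}\theta^k\big(\|\nu_{t-kN}\|_{L_2}+2^{-(t-kN)}\big).
$$

Since $\|z_t-\hat z_t\|\le e_t$, this gives (6) for any $\mu$ with $\max\{\theta^{1/N},1/2\}<\mu<1$. ◇

**Proof of Theorem 3.** We use Le Cam's two-point method [15], with a random time shift to handle equality. Write $\rho=\rho(d)$, $U=U(d)$ and $h=h(U)$.

*Step 1: reduction to growing trajectories.* Take sequences $d^k=z^k-\tilde z^k$ of the form (4) that converge to $d$. Here $z^k$ and $\tilde z^k$ are free responses with parameters $\varepsilon^k$ and $\tilde\varepsilon^k$, which may be assumed to converge. The products $\chi_k$ of their characteristic polynomials converge to some $\chi$ with $\chi(\sigma)d=0$.

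Choose $r\in(1,\rho)$ different from the moduli of the roots of $\chi$. For large $k$, factor $\chi_k=\chi_k^+\chi_k^-$ into monic polynomials whose roots lie respectively outside and inside the circle of radius $r$. These factors converge to coprime limits. Hence the polynomials $\Pi_k$ of degree less than $2n$ defined by

$$
\Pi_k\equiv1\pmod{\chi_k^+},\qquad \Pi_k\equiv0\pmod{\chi_k^-}
$$

converge to some $\Pi$. Apply $\Pi_k(\sigma)$ to $z^k$, $\tilde z^k$ and $d^k$, apply $\Pi(\sigma)$ to $d$, and keep the same names.

We still have $d^k\to d$, and now $d_i=\sum_{|\lambda|>r}f_\lambda(i)\lambda^i$ for all $i\ge0$. The growth rate is still $\rho$. By Lemma 1,

$$
Hd_i=0\quad\text{for all }i\ge0\text{ with }i\notin U.\tag{a.5}
$$

The initial states of $z^k$ and $\tilde z^k$ now lie in the spectral subspaces for $|\lambda|>r$. Both trajectories therefore extend to negative times, and for fixed $k$ their states tend to zero as $i\to-\infty$. Moreover, $\chi_k^+(\sigma)d^k=0$ on $\mathbb Z$. The matrices that run these recurrences backward converge to a matrix of spectral radius less than one. Thus $\sum_{i<0}\|Hd_i^k\|^2\le K_2$ for all large $k$, with $K_2$ independent of $k$.

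*Step 2: two scenarios.* Since $|d|_i\ge c\rho^i$, there are $N_1<N_2<\cdots$ with $\|d_{N_j}\|\ge c_1\rho^{N_j}$, for some $c_1>0$. Fix an integer $J$. Define

$$
b_i=\begin{cases}Hd_i^k,& i<0,\ \text{ or }\ 0\le i\le N_J\text{ and }i\notin U,\\ 0,&\text{otherwise.}\end{cases}
$$

By (a.5), we can fix $k$ so large that

$$
\sum_i\|b_i\|^2\le K_2+1,\qquad \|d^k_{N_j}\|\ge \tfrac12c_1\rho^{N_j}\quad(1\le j\le J).
$$

Put $a^2=J/(K_2+1)$. Let $j$ be uniformly distributed on $\{1,\dots,J\}$ and independent of the channel. Fix $t\ge N_J$ and write $i=s-t+N_j$. Consider two scenarios, both with $w=0$:

- the parameter is $\varepsilon^k$, $z_s=az^k_i$, and $v_s=0$;
- the parameter is $\tilde\varepsilon^k$, $z_s=a\tilde z^k_i$, and $v_s=ab_i$.

For large $t$, both initial states have norm at most one. Because the $N_j$ are distinct, $\mathbf E\|v_s\|^2\le a^2(K_2+1)/J=1$. Both scenarios are therefore admissible.

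*Step 3: the lower bound.* Given $j$, the measurements up to time $t$ agree in the two scenarios, except possibly when $i\in U\cap[0,N_j]$. All those packets are dropped with probability at least $ch^{N_j}$. On this event any estimator returns the same value in both scenarios, while the two values of $z_t$ differ by $ad^k_{N_j}$. The sum of the two MSEs is thus at least

$$
\frac1J\sum_{j=1}^J c\,h^{N_j}\,\frac{a^2}{2}\|d^k_{N_j}\|^2\ \ge\ c'\sum_{j=1}^J(\rho^2h)^{N_j}\ \ge\ c'J .
$$

The constant $c'>0$ does not depend on $J$. As $J$ is arbitrary, no uniform bound exists.

If $\rho^2h>1$, take instead a single index $j$, $a=1$, and white Gaussian $v$ in both scenarios. On the same dropping event, the received data are Gaussian with equal covariances, and their means differ by a vector of squared norm at most $K_2+1$. The integral of the minimum of the two densities is therefore bounded below independently of $j$ and $t$. The sum of the MSEs is at least $c(\rho^2h)^{N_j}$, which is unbounded in $j$. ◇

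**Proof of Theorem 6.** Fix $b\in\mathbb R^n$ with $Cb\ne0$. For $g\in\mathbb R^n$ put $T_g=I+bg^T$ and $A_g=T_gA_0T_g^{-1}$. Given $\delta>0$, choose $\eta>0$ such that $T_g$ is invertible and $\|A_g-A_0\|\le\delta$ whenever $\|g\|\le\eta$.

(a) We have

$$
CA_g^tT_gx-CA_0^tx=(Cb)\,g^TA_0^tx .
$$

Every sequence $d$ of Lemma 4(b) with $\Lambda=\mathrm{sp}\,A_0$ can be written as $g^TA_0^tx$. To see this, let $x$ be a sum of eigenvectors, one for each $\mu$ and chosen in conjugate pairs, and let the real functional $g^T$ take the value $c_\mu$ on each. Rescaling $g$ and $x$ gives $\|g\|\le\eta$. Thus $(Cb)d\in\mathcal D_\delta$, and $\kappa_\delta\ge\kappa_*$.

Conversely, every element of $\bigcap_\delta\mathcal D_\delta$ is annihilated by $\chi_0^2(\sigma)$, where $\chi_0$ is the characteristic polynomial of $A_0$. Lemmas 3(c) and 4(a) give $\lim_{\delta\downarrow0}\kappa_\delta\le\kappa_*$.

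(b) The first claim follows from (a) and Theorem 2. Suppose that $\kappa_*>1$. Lemma 4(b) gives $\rho>1$, a periodic set $U$ with $\rho^2h(U)>1$, and a nonzero real sequence

$$
d_s=\sum_{\lambda\in\mathrm{sp}A_0,\ |\lambda|=\rho}c_\lambda\lambda^s
$$

that vanishes outside $U$. Let $g$ be uniformly distributed on $\|g\|\le\eta$, independently of everything else, and let the plant be $A_g$. It suffices to show that the MSE averaged over $g$ is unbounded.

*Step 1: a change of variables.* Fix $t\geq1$ and a channel realization that drops all packets in $U\cap[0,t]$. Put $\bar x_s=T_g^{-1}x_s$ and $\bar w_s=\bar x_{s+1}-A_0\bar x_s=T_g^{-1}w_s$. For $\|g\|\le\eta$, the joint density $f$ of $g$, $\bar x_0,\dots,\bar x_t$ and the received measurements is proportional to

$$
|\det T_g|^{t+1}\exp\Big\{-\tfrac12\Big(\|T_g\bar x_0\|^2_{P_0^{-1}}+\sum_{s<t}\|T_g\bar w_s\|^2_{Q^{-1}}+\sum_{s\le t}\gamma_s\|y_s-CT_g\bar x_s\|^2_{R^{-1}}\Big)\Big\}.\tag{a.6}
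$$

Take left eigenvectors $l_\lambda^TA_0=\lambda l_\lambda^T$ with $l_{\bar\lambda}=\overline{l_\lambda}$, and put $\xi_\lambda=\lambda^{-t}l_\lambda^T\bar x_t$. Let $\mathcal G$ be the event

$$
\|g\|\le\eta/2,\qquad \min_\lambda|\xi_\lambda|\ge1/K_3,\qquad \|\bar x_0\|^2+\sum_{s<t}\|\bar w_s\|^2+\sum_{s\le t}\gamma_s\|v_s\|^2\le K_3t .
$$

Given $g$, the variable $\xi_\lambda$ is $l_\lambda^T\bar x_0$ plus an independent term, and $\bar x_0$ is Gaussian with covariance bounded below. Hence $\mathbf P_r(|\xi_\lambda|<1/K_3)\to0$ as $K_3\to\infty$, uniformly in $t$. With Markov's inequality for the last condition, we can fix $K_3$ so that $\mathbf P_r(\mathcal G)\ge2^{-n-1}$ for all $t$ and all such channel realizations.

*Step 2: an almost invisible perturbation.* Define the real vector

$$
k=\sum_\lambda c_\lambda l_\lambda/\xi_\lambda .
$$

It is a function of $\bar x_t$ alone, it is bounded on $\mathcal G$, and $k^T\bar x_t=d_t$. Furthermore,

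$$
l_\lambda^T\bar x_s-\lambda^s\xi_\lambda=-\sum_{j=s}^{t-1}\lambda^{s-j-1}l_\lambda^T\bar w_j .
$$

Since $|\lambda|>1$, Young's convolution inequality gives $\sum_{s\le t}|k^T\bar x_s-d_s|^2\le Kt$ on $\mathcal G$. As $d_s=0$ at all received instants,

$$
\sum_{s\le t}\gamma_s|k^T\bar x_s|^2\le Kt\quad\text{on }\mathcal G.\tag{a.7}
$$

Let $\Psi$ replace $g$ by $g+k/t^2$ while keeping $\bar x$ and the received measurements fixed. For fixed $\bar x$ it is a translation, so it preserves Lebesgue measure. On $\mathcal G$ and for large $t$, it keeps $\|g\|\le\eta$.

On $\mathcal G$, the map $\Psi$ changes the logarithm of (a.6) by $O(1/t)$. For the determinant and the terms containing $\bar x_0$ and $\bar w_s$, this follows from the definition of $\mathcal G$, because $T_g$ changes by $O(t^{-2})$. For the last sum, it follows from (a.7) and the Cauchy–Schwarz inequality, because $v_s$ changes by $-(Cb)k^T\bar x_s/t^2$. Hence $f\circ\Psi\ge f/2$ on $\mathcal G$ for large $t$.

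*Step 3: the lower bound.* The map $\Psi$ leaves $\hat z_t$ unchanged and moves $z_t=CT_g\bar x_t$ by $(Cb)d_t/t^2$. With $e=z_t-\hat z_t$, we obtain

$$
2\int\|e\|^2f\ \ge\ \int_{\mathcal G}\big(\|e\|^2f+\|e\circ\Psi\|^2\,f\circ\Psi\big)\ \ge\ \frac{\|Cb\|^2d_t^2}{4t^4}\,\mathbf P_r(\mathcal G).
$$

The channel realizations considered have total probability at least $c\,h(U)^t$. Also $|d_t|\ge c\rho^t$ for infinitely many $t$. Along these instants the averaged MSE is at least $c\,t^{-4}(\rho^2h(U))^t$, which tends to infinity. ◇
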